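# Lower Bounds on the Number of Observations for ℓ_p Guarantees of the Dantzig Selector and LASSO

Claude

*Autonomous unpublished manuscript*

## Abstract

An $s$-sparse or nearly $s$-sparse signal is observed through a design matrix $X\in\mathbb R^{n\times m}$. How many rows are needed to recover it in the $\ell_p$ norm when $2<p<\infty$?

Liu, Wonka and Ye (2012) bound the $\ell_p$ error of the Dantzig selector and LASSO under an $\ell_p$ sparse eigenvalue condition. Their general bound is a noise term plus a multiple of $s^{1/p-1}$ times the $\ell_1$ tail of the signal. Suppose that $s$ is large and $s^7\le m\le s^a$ for a fixed $a$. We show that, even without noise, every design and estimator that satisfy such a bound need

$$n\gtrsim s^{2-2/p}\left(\frac{\log m}{\log\log m}\right)^{1/p}.$$

The eigenvalue condition itself needs $n\gtrsim s^{2-2/p}(\log m)^{2/p}$. A two-block Dantzig selector attains the error bound with that many rows. Thus the optimal power of the logarithm lies between $1/p$ and $2/p$; we do not determine it.

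The main step is a new lower bound on the null space constant of an arbitrary matrix. It shows that the classical lower bound $cn^{-1/2}$ for the Gelfand widths of the $\ell_1$ ball in $\ell_p$ is not sharp for any $2<p<\infty$.

**Keywords:** Dantzig selector, LASSO, sparse signal recovery, null space property, Gelfand widths

## 1. Introduction

In sparse signal recovery one estimates $\beta^*\in\mathbb R^m$ from $y=X\beta^*+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2I)$ and $m\gg n$. The required number of observations depends on the loss. The usual design conditions for the $\ell_2$ loss hold with about $s\log m$ random rows, and those for the $\ell_\infty$ loss with about $s^2\log m$.

Liu, Wonka and Ye (2012) treat all $\ell_p$ losses together. Each stage of their method leaves a set $F_0$ of $N$ features unpenalized and solves

$$\min_\beta\ \|\beta_{\bar F_0}\|_1\quad\text{s.t.}\quad \|X_{\bar F_0}^T(X\beta-y)\|_\infty\le\lambda,\qquad X_{F_0}^T(X\beta-y)=0,$$

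or the corresponding LASSO problem. Let $r=s-N$ and $A=X^TX$. Their design condition asks for some $l$ such that

$$\mu^{(p)}_{A,s+l}>\theta^{(p)}_{A,s+l,l}\,(r/l)^{1-1/p}.\tag{1}$$

The two quantities are defined in Section 1.3. For LASSO the right side is multiplied by 3. When (1) holds with $l=r$ and there is no noise, their Theorem 12 gives

$$\|\hat\beta-\beta^*\|_p\le C_0\,r^{1/p-1}\,\mathrm{tail}_r(\beta^*_{\bar F_0}).\tag{2}$$

Here $\mathrm{tail}_r$ is the $\ell_1$ norm that remains after the $r$ largest entries are deleted, and $C_0$ depends only on the ratio of the two sides of (1). The signal may have more than $s$ nonzero entries.

This paper studies how few rows are compatible with (1) and (2) when the design and the estimator may be chosen freely.

### 1.1 Contributions

We prove the following results.

1. Every matrix with sufficiently large $m/n$ has a null vector with several unusually large entries (Theorem 1). The bound is optimal up to a constant when the number of entries is small and $m$ is polynomial in $n$.
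2. For $12\le L=\log(m/n)\le n$, the classical lower bound on the Gelfand width improves by the factor $(L/\log L)^{1/(2p)}$ (Theorem 2). This bounds the number of rows for every estimator that satisfies (2), even if $F_0$ is known in advance (Theorem 3).
3. When $m$ exceeds a fixed power of $n$, condition (1) obeys a stronger lower bound (Theorem 4).
4. When $m$ is polynomial in $n$ and $s\ge\log m$, a suitable design attains (2) for $N=0$, together with the usual noise term, using $O(s^{2-2/p}(\log m)^{2/p})$ rows (Theorem 5).

### 1.2 Related Work

The $\ell_p$ sparse eigenvalues in (1) are due to Zhang (2009). Bounds of the form (2) are called instance optimality bounds. Cohen et al. (2009) relate them to null spaces and to the Gelfand width $d_p(n,m)$ of the $\ell_1$ ball in $\ell_p^m$.

For $p=2$ and $m\ge2n$, this width has order $\min\{1,\sqrt{L/n}\}$ (Kashin, 1977; Garnaev and Gluskin, 1984). For $p>2$, Foucart et al. (2010) record the bounds

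$$c_p\,n^{-1/2}\le d_p(n,m)\le C\sqrt{L/n},$$

where the lower bound is due to Gluskin (1982). They also prove a lower bound of order $(L/n)^{1-1/p}$, which is weaker when $m$ is polynomial in $n$. In that range the rank bound of Alon (2009) again gives order $n^{-1/2}$, and we know of no earlier lower bound of larger order.

For $p=\infty$ and polynomial $m$, the order $n^{-1/2}$ is correct. Algebraic designs attain it (Höllig, 1979; DeVore, 2007), while random subspaces do not (Gluskin, 1986). Chen et al. (2026) prove that $\ell_\infty$ recovery from Gaussian designs needs order $s^2$ rows when the signal and noise may depend on the design.

Our upper bounds interpolate between the known constructions for $p=2$ and $p=\infty$. The main new argument is the proof of Theorem 1. It combines Riesz products and smoothing on the discrete cube, both classical, with a determinant potential. The potential is related to outlier removal (Dunagan and Vempala, 2004) and to the reduction of correlations by conditioning (Raghavendra and Tan, 2012; Eldan, 2020). Theorem 4 uses the trace inequality of Welch (1974) and the counting argument of Kővári et al. (1954).

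### 1.3 Definitions, Notations, and Basic Assumptions

We write $\bar S$ for the complement of an index set $S$, and $e_j$ for the $j$th coordinate vector. Entries are compared by absolute value, and logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants, and $C_a$ depends only on $a$.

For disjoint index sets $I$ and $J$, let

$$\mu^{(p)}_{A,k}=\min_{|I|=k,\ u\ne0}\frac{\|A_{I,I}u\|_p}{\|u\|_p},\qquad \theta^{(p)}_{A,k,l}=\max_{|I|=k,\ |J|=l,\ u\ne0}\frac{\|A_{I,J}u\|_p}{\|u\|_p}.$$

We measure the null space of $X$ by

$$\kappa_k(X)=\max\{\|h_I\|_1:\ Xh=0,\ \|h\|_1\le1,\ |I|\le k\},$$

$$W_p(X)=\max\{\|h\|_p:\ Xh=0,\ \|h\|_1\le1\}.$$

The Gelfand width is $d_p(n,m)=\inf_{X\in\mathbb R^{n\times m}}W_p(X)$. The coherence of a matrix with unit columns is the largest absolute inner product between two different columns.

We assume $s<n<m$ throughout. Theorems 1–3 need no normalization of the columns.

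### 1.4 Organization

Section 2 describes the design and estimator used for the upper bound. Section 3 states the results, and Section 4 concludes. Appendix A proves Theorem 1. Appendix B proves the other results.

## 2. The Two-Block Dantzig Selector

Let $X'$ and $X''$ have unit columns and at most $n/2$ rows each. We take $X'$ to be a sign matrix with a small restricted isometry constant and $X''$ to be a DeVore matrix, which has small coherence. Appendix B specifies both. The design is

$$X=\frac1{\sqrt2}\begin{pmatrix}X'\\X''\end{pmatrix},$$

padded with zero rows. Let $y'$ and $y''$ be the corresponding blocks of $\sqrt2\,y$. The estimator is any solution of the linear program

$$\min_\beta\|\beta\|_1\quad\text{s.t.}\quad\|X'^T(X'\beta-y')\|_\infty\le\lambda,\qquad\|X''^T(X''\beta-y'')\|_\infty\le\lambda.\tag{3}$$

The first block controls the large errors in $\ell_2$, and the second controls them in $\ell_\infty$.

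## 3. Main Results

### 3.1 Motivation

A dimension count gives a null vector of unit $\ell_1$ norm with one entry of order $n^{-1/2}$. Designs of small coherence show that no single entry need be larger. To improve the $\ell_p$ bound, we must find many such entries in the same null vector.

Adding $k$ one-spike null vectors with random signs does not achieve this, because it can multiply the $\ell_1$ norm by $\sqrt k$. Instead, we represent all $k$ spikes using the few columns that are correlated with many of them at once. Those columns might have a very different covariance from the full design. We therefore first choose weights on the columns for which the covariance is stable under such a selection.

### 3.2 Null Vectors with Many Large Entries

**Theorem 1** *Let $1\le K\le k$ be integers with $kK\le n$, and suppose that $m\ge52\,n\,(K+1)^{K^2}$. Then every $X\in\mathbb R^{n\times m}$ satisfies*

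$$\kappa_k(X)\ge\frac1{35}\sqrt{\frac{kK}{n}}.$$

The case $K=1$ has the order given by adding one-spike vectors. The case $K=k$ gives $\kappa_k(X)\ge k/(35\sqrt n)$. This case is optimal up to a constant when $m\le n^a$, since a DeVore matrix has $\kappa_k\le C_ak/\sqrt n$.

**Theorem 2** *Let $2\le p<\infty$ and $L=\log(m/n)$, with $12\le L\le n$. Then*

$$d_p(n,m)\ge\frac1{50\sqrt n}\left(\frac L{\log L}\right)^{1/(2p)}.$$

*If also $m\le n^a$, then $d_p(n,m)\le C_aL^{1/p}/\sqrt n$.*

Fix $2<p<\infty$ and let $m/n\to\infty$ with $m\le n^a$. Then neither $n^{-1/2}$ nor $\sqrt{L/n}$ is the order of the width.

### 3.3 Signal Recovery

The next result applies to all estimators, whatever their running time or number of stages. The design may depend on $F_0$.

**Theorem 3** *Let $2\le p<\infty$, $X\in\mathbb R^{n\times m}$ and $|F_0|=N<n$. Put $L=\log\frac{m-N}{n-N}$ and assume $12\le L\le n-N$. Suppose that an estimator computed from $y=X\beta^*$ satisfies (2) for every $\beta^*$ whose support contains $F_0$ and has fewer than $n$ elements. Then*

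$$n-N\ge\frac{r^{2-2/p}}{(50C_0)^2}\left(\frac L{\log L}\right)^{1/p}.$$

This theorem uses the tail term in (2). It makes no claim about guarantees that cover only exactly $s$-sparse signals.

### 3.4 The Sparse Eigenvalue Condition

**Theorem 4** *Let $2\le p<\infty$, let $1\le r,k\le s$ be integers, and suppose that $m\ge8^{k+3}n^{5/2}$. If $X\in\mathbb R^{n\times m}$ has unit columns and satisfies (1) for some $l\ge1$, then*

$$n>\tfrac1{16}\,r^{2-2/p}\,k^{2/p}.$$

The same conclusion holds for the LASSO condition, which implies (1).

### 3.5 Comparison with the Two-Block Design

**Theorem 5** *Let $2\le p<\infty$, $s\ge\log m$ and $m\le n^a$. Suppose that*

$$n\ge C_a\,s^{2-2/p}(\log m)^{2/p}.$$

*Then there is a two-block design with the following property. For every $\beta^*$ and $0<\eta<1$, take $\lambda=2\sigma\sqrt{\log(4m/\eta)}$. With probability at least $1-\eta$, every solution of (3) obeys*

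$$\|\hat\beta-\beta^*\|_p\le22\,s^{1/p}\lambda+8\,s^{1/p-1}\,\mathrm{tail}_s(\beta^*).$$

We collect the three bounds in a common range.

**Corollary 6** *Let $N=0$, $2\le p<\infty$ and $s^7\le m\le s^a$, where $s$ is sufficiently large in terms of $a$.*

1. *The guarantee (2), in the sense of Theorem 3 and with $C_0\ge1$, requires $n\ge cC_0^{-2}s^{2-2/p}(\log m/\log\log m)^{1/p}$.*
2. *Condition (1), for a design with unit columns, requires $n\ge c\,s^{2-2/p}(\log m)^{2/p}$.*
3. *The guarantee (2) is attainable with $C_0=8$ and $n\le C_as^{2-2/p}(\log m)^{2/p}$.*

## 4. Conclusion

We have bounded the number of observations behind the $\ell_p$ theory of the Dantzig selector and LASSO. For $2<p<\infty$ and in the range of Corollary 6, no design or estimator attains (2) with $O(s^{2-2/p})$ rows. A fractional power of $\log m$ is necessary, and a fractional power is sufficient.

The two powers differ by a factor of two. Proving Theorem 1 for $K$ of order $\log(m/n)$ would close this gap. Our argument reaches only $K$ of order $\sqrt{L/\log L}$.

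## Appendix A.

The proof of Theorem 1 has three ingredients. Lemma 7 chooses stable weights on the columns. Lemma 8 turns $\kappa_k(X)$ into a bounded function of $k$ signed indices with a small gradient. Lemma 9 shows that tilting the weights toward these indices changes the covariance only slightly. We then show that the tilted mean of the bounded function grows at a definite rate, which forces $\kappa_k(X)$ to be large.

Enlarging the row space can only decrease $\kappa_k(X)$. We may therefore assume that the row space $V$ has dimension $n$. After an invertible row transformation, the columns $x_1,\dots,x_m$ satisfy

$$\frac1m\sum_jx_jx_j^T=I.$$

Write $\kappa=\kappa_k(X)$. For a probability vector $\nu\in\mathbb R^m$, define

$$\tilde\nu(j)=\nu(j)+\frac1{Km},\qquad H_\nu=\sum_j\tilde\nu(j)\,x_jx_j^T,\qquad\Phi(\nu)=\log\det(KH_\nu).$$

Since $H_\nu=I/K+\sum_j\nu(j)x_jx_j^T$, the function $\Phi$ is nonnegative and concave.

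**Lemma 7** *There is a probability vector $w$ such that:*

*(a) $\|w\|_\infty\le1/(52n)$;*

*(b) $x_j^TH_w^{-1}x_j\le2n$ whenever $w(j)>0$;*

*(c) every probability vector $\nu$ supported in the support of $w$ satisfies*

$$\Phi(w)-\Phi(\nu)\le\frac{2n}{K^2}\Big(1+\sum_j\nu(j)\log\frac{\nu(j)}{w(j)}\Big).$$

**Proof** Let $w$ minimize the continuous function

$$\Phi(\nu)+\frac n{K^2}\log(m\|\nu\|_\infty)$$

over all probability vectors. The uniform vector has value $n\log(K+1)$. As $\Phi\ge0$, we get $m\|w\|_\infty\le(K+1)^{K^2}$, which proves (a).

For (b), consider $(w-te_j)/(1-t)$ for small $t>0$. Its largest entry is at most $\|w\|_\infty/(1-t)$. The derivative of $\Phi$ along this path at $t=0$ is

$$\mathrm{tr}\big(H_w^{-1}(H_w-I/K)\big)-x_j^TH_w^{-1}x_j\le n-x_j^TH_w^{-1}x_j.$$

Minimality gives $0\le n-x_j^TH_w^{-1}x_j+n/K^2$, and (b) follows.

For (c), let $f=\nu/w$ on the support of $w$, and let $g(u)=w\{j:f(j)>u\}$. Then $g$ is a probability density on $[0,\infty)$. When $g(u)>0$, let $w^u$ be $w$ conditioned on $\{f>u\}$. We have

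$$\nu=\int g(u)\,w^u\,du,\qquad\|w^u\|_\infty\le\|w\|_\infty/g(u).$$

Concavity of $\Phi$ and minimality of $w$ give

$$\Phi(w)-\Phi(\nu)\le\frac n{K^2}\int g(u)\log\frac1{g(u)}\,du.$$

The relative entropy of $g$ with respect to the density $(1+u)^{-2}$ is nonnegative. Hence the last integral is at most

$$2\int g(u)\log(1+u)\,du=2\sum_jw(j)\int_0^{f(j)}\log(1+u)\,du\le2\sum_j\nu(j)\log(1+f(j)).$$

Finally, $\log(1+f)\le\log f+1/f$ for $f>0$, and $\sum_{f(j)>0}\nu(j)/f(j)\le1$. ■

Given indices $i_1,\dots,i_k$, let $\chi_t=1$ if $i_t$ differs from all the other indices, and let $\chi_t=0$ otherwise.

**Lemma 8** *For every tuple $(i_1,\dots,i_k)$ there is a map $\varphi:[-1,1]^k\to\mathbb R^m$, affine in each variable, such that*

$$\|\varphi\|_\infty\le\kappa,\qquad\|\partial_t\varphi\|_\infty\le\kappa,\qquad\partial_t\varphi+\chi_te_{i_t}\in V$$

*at every point. Moreover, for each coordinate $j$ and each $\xi\in\{-\frac12,\frac12\}^k$,*

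$$\sum_t\big(\partial_t\varphi_j(\xi)\big)^2\le2\kappa^2.\tag{4}$$

**Proof** By duality, the $\ell_\infty$ distance from a vector $v$ to $V$ is

$$\max\{\langle v,h\rangle:\ Xh=0,\ \|h\|_1\le1\}.$$

For $\zeta\in\{-1,1\}^k$, the vector $\sum_t\chi_t\zeta_te_{i_t}$ has at most $k$ nonzero entries, each equal to $\pm1$. We can therefore choose $\varphi(\zeta)$ with

$$\|\varphi(\zeta)\|_\infty\le\kappa,\qquad\varphi(\zeta)+\sum_t\chi_t\zeta_te_{i_t}\in V.$$

Extend it by $\varphi(\xi)=\mathbb E\varphi(\zeta)$, where the $\zeta_t$ are independent signs with means $\xi_t$. The first three claims follow by averaging and taking half-differences.

The variables $(\zeta_t-\xi_t)/\sqrt{1-\xi_t^2}$ are orthonormal. Their inner products with $\varphi_j(\zeta)$ are $\sqrt{1-\xi_t^2}\,\partial_t\varphi_j(\xi)$. By Bessel's inequality, the sum in (4) is at most $4\kappa^2/3$. ■

We now define the tilted weights. Put $z_j=H_w^{-1/2}x_j$, so that

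$$\sum_j\tilde w(j)z_jz_j^T=I,\qquad\|z_j\|_2^2\le2n\ \text{ whenever }w(j)>0.\tag{5}$$

Let $b=\sqrt{nk/K}$. For $i,j$ in the support of $w$, define

$$\psi(i,j)=\frac{\langle z_i,z_j\rangle}{3b},\qquad\bar\psi(j)=\sum_iw(i)|\psi(i,j)|.$$

By (5), $\sum_iw(i)\psi(i,j)^2\le2K/(9k)$. In particular, $\bar\psi(j)\le1/2$.

Draw $i_1,\dots,i_k$ from $w$ and uniform signs $\omega_1,\dots,\omega_k$, all independently. For $\alpha\in[0,1]$, put

$$\tau_t(j)=1-\bar\psi(j)+|\psi(i_t,j)|+\alpha\,\omega_t\,\psi(i_t,j).$$

Set $\tau_t(j)=1$ when $w(j)=0$. Using $\log\tau\le\tau-1$, we obtain

$$\tau_t(j)\ge\tfrac12,\qquad\mathbb E\tau_t(j)=1,\qquad\mathbb E[\tau_t(j)\log\tau_t(j)]\le\mathrm{Var}\,\tau_t(j)\le\frac{4K}{9k}.\tag{6}$$

Define

$$P(j)=w(j)\prod_l\tau_l(j),\qquad P_t(j)=w(j)\prod_{l\ne t}\tau_l(j).$$

Let $M=\sum_jP(j)$ and $M_t=\sum_jP_t(j)$, and put

$$\nu_t=P_t/M_t,\qquad B_t=\sum_j\tilde\nu_t(j)z_jz_j^T.$$

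The quantities $P_t,M_t,\nu_t,B_t$ do not depend on $(i_t,\omega_t)$. By (6),

$$\mathbb EP=\mathbb EP_t=w,\qquad\mathbb EM=\mathbb EM_t=1,\qquad P_t\le2P,\qquad M_t\le2M.\tag{7}$$

**Lemma 9** *For every $t$ and every $\alpha\in[0,1]$,*

$$\mathbb E\Big[M_t\,\mathrm{tr}\big((I-B_t)^2(I+B_t)^{-1}\big)\Big]\le\frac{6n}K.$$

**Proof** For $x>0$,

$$\frac{(1-x)^2}{1+x}\le2(x-1-\log x).$$

Indeed, $x-1-\log x$ is at least $(1-x)^2/2$ for $x\le1$ and at least $(1-x)^2/(2x)$ for $x\ge1$.

Apply this inequality to the eigenvalues of $B_t$. We have $\log\det B_t=\Phi(\nu_t)-\Phi(w)$. Also $\mathbb E[M_tB_t]=I$ by (5) and (7). The expectation in the lemma is therefore at most $2\,\mathbb E[M_t(\Phi(w)-\Phi(\nu_t))]$.

Next,

$$\mathbb E\Big[M_t\sum_j\nu_t(j)\log\frac{\nu_t(j)}{w(j)}\Big]=\sum_jw(j)\sum_{l\ne t}\mathbb E[\tau_l(j)\log\tau_l(j)]-\mathbb E[M_t\log M_t].$$

The first term is at most $K/2$ by (6). Jensen's inequality gives $\mathbb E[M_t\log M_t]\ge0$. Lemma 7(c) now yields the bound $(4n/K^2)(1+K/2)\le6n/K$. ■

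**Proof of Theorem 1:** Fix a map $\varphi$ from Lemma 8 for each tuple of indices. Put $d_t=\partial_t\varphi(\omega/2)\in\mathbb R^m$ and

$$G(\alpha)=\mathbb E\,\langle P,\varphi(\omega/2)\rangle.$$

This is a polynomial in $\alpha$, and $|G(\alpha)|\le\kappa$ on $[0,1]$.

Differentiate the product defining $P$. In the $t$th term, averaging $\omega_t\varphi(\omega/2)$ over $\omega_t$ gives $d_t/2$. Hence

$$6b\,G'(\alpha)=\sum_t\mathbb E\Big[M_t\sum_j\nu_t(j)\langle z_{i_t},z_j\rangle\,d_t(j)\Big].\tag{8}$$

*Step 1: an exact representation of column $i_t$.* Let

$$\pi_t=\tilde\nu_t+\tilde w,\qquad v_t=(I+B_t)^{-1}(I-B_t)z_{i_t},$$

and define $g_t\in\mathbb R^m$ by

$$g_t(j)=\tilde\nu_t(j)\langle z_{i_t},z_j\rangle+\pi_t(j)\langle v_t,z_j\rangle.$$

Since $\sum_j\pi_t(j)z_jz_j^T=I+B_t$, we have $\sum_jg_t(j)z_j=z_{i_t}$. Thus $g_t-e_{i_t}$ is a null vector of $X$. It is orthogonal to $d_t+\chi_te_{i_t}\in V$, which gives

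$$\langle g_t,d_t\rangle=\chi_t-\chi_tg_t(i_t)+d_t(i_t).$$

Condition on all pairs $(i_l,\omega_l)$ with $l\ne t$. Since $k\le n$, the probability that $\chi_t=0$ is at most $k\|w\|_\infty\le1/52$.

We have $\|v_t\|_2\le\|z_{i_t}\|_2$, so (5) gives $|g_t(i_t)|\le2n(\tilde\nu_t+\pi_t)(i_t)$. The vector $\tilde\nu_t+\pi_t$ has total mass at most 6. The conditional mean of $|g_t(i_t)|$ is therefore at most $12n\|w\|_\infty\le12/52$. Finally, $|d_t(i_t)|\le\kappa$. It follows that

$$\sum_t\mathbb E[M_t\langle g_t,d_t\rangle]\ge k\big(\tfrac34-\kappa\big).\tag{9}$$

*Step 2: the two error terms.* By (8), the left side of (9) equals $6bG'(\alpha)+E_1+E_2$, where

$$E_1=\sum_t\mathbb E\Big[\frac{M_t}{Km}\sum_j\langle z_{i_t},z_j\rangle d_t(j)\Big],\qquad E_2=\sum_t\mathbb E\Big[M_t\sum_j\pi_t(j)\langle v_t,z_j\rangle d_t(j)\Big].$$

By (5), $(Km)^{-1}\sum_jz_jz_j^T\preceq I$. The Cauchy–Schwarz inequality, together with (4) and (7), gives

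$$E_1^2\le\Big(\sum_t\mathbb E\big[M_t\|z_{i_t}\|_2^2\big]\Big)\,\mathbb E\Big[\frac{2M}{Km}\sum_{j,t}d_t(j)^2\Big]\le2nk\cdot\frac{4\kappa^2}K=8b^2\kappa^2.$$

In the same way,

$$E_2^2\le\Big(\sum_t\mathbb E\big[M_t\,v_t^T(I+B_t)v_t\big]\Big)\,\mathbb E\Big[\sum_{j,t}M_t\pi_t(j)\,d_t(j)^2\Big].\tag{10}$$

In the first factor, $v_t^T(I+B_t)v_t=z_{i_t}^T(I-B_t)^2(I+B_t)^{-1}z_{i_t}$. The index $i_t$ is independent of $(M_t,B_t)$, and $\mathbb E[z_{i_t}z_{i_t}^T]\preceq I$. Lemma 9 bounds this factor by $6nk/K=6b^2$.

For the second factor, (7) gives

$$M_t\pi_t(j)\le2P(j)+2M\Big(w(j)+\frac2{Km}\Big).$$

The right side does not depend on $t$, and its sum over $j$ has mean at most 8. By (4), the second factor in (10) is at most $16\kappa^2$. Thus $|E_1|\le3b\kappa$ and $|E_2|\le10b\kappa$.

*Step 3: integration.* For every $\alpha\in[0,1]$ we have shown that

$$6b\,G'(\alpha)\ge\tfrac34k-k\kappa-13b\kappa.$$

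The assumption $kK\le n$ is equivalent to $k\le b$. Integrating over $[0,1]$ and using $G(1)-G(0)\le2\kappa$, we obtain $26b\kappa\ge3k/4$. Therefore

$$\kappa\ge\frac k{35b}=\frac1{35}\sqrt{\frac{kK}n}.\qquad\blacksquare$$

## Appendix B.

The upper bounds use three known facts.

**(F1)** For $n<m$, $d_2(n,m)\le C\sqrt{\log(em/n)/n}$ (Kashin, 1977; Garnaev and Gluskin, 1984).

**(F2)** For a prime $q$ and an integer $d\ge1$, there are $q^{d+1}$ unit vectors in $\mathbb R^{q^2}$ with coherence at most $d/q$ (DeVore, 2007). They are the normalized indicators of the graphs of polynomials of degree at most $d$ over $\mathbb F_q$. The claim is trivial when $d\ge q$.

**(F3)** If $0<\delta<1$ and $n'\ge C\delta^{-2}s\log m$, there is an $n'\times m$ matrix $X'$ with entries $\pm1/\sqrt{n'}$ such that $\|X_S'^TX_S'-I\|_{2\to2}\le\delta$ for all $|S|\le2s$ (Foucart and Rauhut, 2013, Theorem 9.2).

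Suppose that $n\ge8$ and $m\le n^a$. Choose a prime $q$ with $n/8<q^2\le n/2$. Then $n\le q^5$, so we may take $d=\lceil5a\rceil$ in (F2). This gives a matrix $X''$ with $m$ unit columns, at most $n/2$ rows, and coherence $\gamma\le C_a/\sqrt n$. For every $h$,

$$\|(X''^TX''-I)h\|_\infty\le\gamma\|h\|_1.\tag{11}$$

**Proof of Theorem 2:** Let $k=K=\lfloor\sqrt{L/\log L}\rfloor$. Since $L\ge12$, we have $k\ge1$, $k+1\le\sqrt L$ and $\log52\le L/2$. Hence $\log52+k^2\log(k+1)\le L$. Also $k^2\le n$, so Theorem 1 applies. By Hölder's inequality,

$$W_p(X)\ge k^{1/p-1}\kappa_k(X)\ge\frac{k^{1/p}}{35\sqrt n}.$$

The lower bound follows from $k\ge\frac12\sqrt{L/\log L}$ and $35\sqrt2<50$.

For the upper bound, stack $X''$ on a matrix from (F1) with $\lfloor n/2\rfloor$ rows. A null vector with $\|h\|_1\le1$ then has $\|h\|_2\le C\sqrt{L/n}$ and, by (11), $\|h\|_\infty\le\gamma$. Now use

$$\|h\|_p\le\|h\|_2^{2/p}\|h\|_\infty^{1-2/p}.\tag{12}$$

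■

**Proof of Theorem 3:** By (2), all signals with support $F_0$ are recovered exactly. Hence $X_{F_0}$ has rank $N$. Project the other columns onto the orthogonal complement of its range. This gives an $(n-N)\times(m-N)$ matrix $\tilde X$.

The maximum defining $W_p(\tilde X)$ is attained at a vertex $h$ of the polytope $\{h:\tilde Xh=0,\ \|h\|_1\le1\}$. This vertex has at most $n-N+1$ nonzero entries. Otherwise some nonzero null vector on its support would be orthogonal to $\mathrm{sign}(h)$, and $h$ could be moved along it in both directions.

Write $h=h'-h''$, where $h'$ and $h''$ have disjoint supports, each of size less than $n-N$. Extend these vectors by zero on $F_0$. There is a vector $u$ supported on $F_0$ with $Xu=Xh$. Choose $v$ supported on $F_0$ so that $v$ and $v-u$ have no zero entry there.

The signals $\beta'=h'+v-u$ and $\beta''=h''+v$ are both admissible and give the same observation. Applying (2) to each,

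$$W_p(\tilde X)=\|h\|_p\le\|\beta'-\beta''\|_p\le C_0r^{1/p-1}(\|h'\|_1+\|h''\|_1)\le C_0r^{1/p-1}.$$

The claim follows from Theorem 2. ■

**Proof of Theorem 4:** Condition (1) implies $\mu^{(p)}_{A,s+l}>0$, so $s+l\le n$. Every principal submatrix of $A$ has an eigenvalue in $[0,1]$. Testing on its eigenvector gives $\mu^{(p)}_{A,s+l}\le1$.

Since $A$ has trace $m$ and rank at most $n$,

$$\sum_{i\ne j}A_{ij}^2\ge\frac{m^2}n-m\ge\frac{m^2}{2n}.$$

Hence there is $D\in\{1,2,4,\dots\}$ such that at least $m^2/(2D^3)$ off-diagonal entries have $|A_{ij}|\ge D/(4\sqrt n)$. Otherwise the sum would be at most

$$\frac{m^2}{16n}+\sum_D\frac{m^2}{2D^3}\cdot\frac{D^2}{4n}=\frac{5m^2}{16n}.$$

As $|A_{ij}|\le1$, we have $8D^3\le512n^{3/2}$. At least half of these entries share a sign. Call those entries marked.

Let $k'=\lceil k/D\rceil$. Since $2D\le2^D$,

$$(8D^3)^{k'}\le(2D)^{3k/D}\cdot8D^3\le8^{k+3}n^{3/2}\le m/n.\tag{13}$$

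Let $c_j$ count the marked entries in column $j$. The mean of the $c_j$ is at least $m/(4D^3)$, which is at least $2\cdot8^kn\ge2k'$. By convexity,

$$\binom m{k'}^{-1}\sum_j\binom{c_j}{k'}\ge\sum_j\Big(\frac{(c_j-k')_+}m\Big)^{k'}\ge m(8D^3)^{-k'}.$$

By (13), the right side is at least $n\ge l$. So there are sets $I$ and $J$ of sizes $k'$ and $l$ for which every entry of $A_{I,J}$ is marked. They are disjoint because no diagonal entry is marked.

Enlarge $I$ to size $s+l$, keeping it disjoint from $J$. Testing on the all-ones vector gives

$$\theta^{(p)}_{A,s+l,l}\ge\frac{D\,(k')^{1/p}\,l^{1-1/p}}{4\sqrt n}\ge\frac{k^{1/p}\,l^{1-1/p}}{4\sqrt n}.$$

Substituting in (1) yields $4\sqrt n>r^{1-1/p}k^{1/p}$. ■

**Proof of Theorem 5:** Since $s\ge\log m$, the hypothesis implies $n\ge C_as\log m$. Choose $X'$ from (F3) with $\lfloor n/2\rfloor$ rows and

$$\delta=C\sqrt{s\log m/n}\le1/5.$$

Choose $X''$ as in (11).

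At $\beta=\beta^*$, each of the $2m$ correlations in (3) has law $N(0,2\sigma^2)$. By a union bound, $\beta^*$ is feasible with probability at least $1-\eta$. On this event, $h=\hat\beta-\beta^*$ satisfies

$$\|X'^TX'h\|_\infty\le2\lambda,\qquad\|X''^TX''h\|_\infty\le2\lambda.\tag{14}$$

Split the indices into blocks $T_0,T_1,\dots$ of size $s$, in decreasing order of $|h_j|$. The last block may be smaller. We have $\sum_{t\ge1}\|h_{T_t}\|_2\le\|h\|_1/\sqrt s$, so (F3) gives

$$\big\|((X'^TX'-I)h)_{T_0}\big\|_2\le\delta\big(\|h_{T_0}\|_2+\|h\|_1/\sqrt s\big).\tag{15}$$

Together with (14), this yields

$$\|h_{T_0}\|_2\le\tfrac52\lambda\sqrt s+\frac{\|h\|_1}{4\sqrt s}.$$

The inequality $\|\hat\beta\|_1\le\|\beta^*\|_1$ gives $\|h\|_1\le2\sqrt s\,\|h_{T_0}\|_2+2\,\mathrm{tail}_s(\beta^*)$. Consequently,

$$\|h\|_1\le R:=10s\lambda+4\,\mathrm{tail}_s(\beta^*),\qquad\|h_{T_0}\|_2\le\frac R{2\sqrt s}.$$

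For $j\in T_0$, let $v_j=(|h_j|-2\lambda)_+$. By (14) and (15), $\|v\|_2\le CR\sqrt{\log m/n}$. By (14) and (11), $\|v\|_\infty\le\gamma R$. If the constant in the hypothesis is large enough, (12) gives $\|v\|_p\le s^{1/p-1}R$.

Outside $T_0$, every entry of $h$ is at most $R/s$, so $\|h_{\bar T_0}\|_p\le s^{1/p-1}R$. Therefore

$$\|h\|_p\le2\lambda s^{1/p}+2s^{1/p-1}R,$$

which is the stated bound. ■

**Proof of Corollary 6:** For large $s$, the first two claims are immediate if $n\ge s^{7/3}$. Otherwise $m\ge n^3$. Then $\frac23\log m\le L\le a\log s\le n$, and Theorem 3 gives the first claim. Theorem 4 with $k=\lfloor\frac16\log_8m\rfloor-3$ gives the second. The third is Theorem 5 with $\sigma=0$. ■
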